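# Sparsity of ℓ¹-Regularized Ranking: A Dichotomy for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ℓ¹-penalty is added to kernel ranking in the hope that few of the $n(n-1)$ coefficients survive. We count the surviving coefficients for Sobolev kernels of order $s$, inputs of dimension $d$, and noisy labels. For the hinge loss, a positive fraction of them is nonzero. For the least square loss and every $q$-norm SVM loss with $q>1$, a smooth target and a suitable parameter give $n^{2d/(2s+d)+o(1)}$ nonzero coefficients. The first proof also shows that the linear programming SVM with these kernels has linearly many nonzero coefficients.

## 1. Introduction

Let $(X,Y)$ and $(X',Y')$ be independent copies of a random element of $\mathcal X\times\mathbb R$. A ranking rule is an antisymmetric function $f$ on $\mathcal X^2$ whose sign at $(X,X')$ predicts the sign of $Y-Y'$ [1]. The best prediction is determined by
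$$\eta(x,x')=\mathbb P(Y>Y'\mid X=x,X'=x').$$
We work in the framework of Chen and Wu [2].

**Definition 1** (see [2]). A *ranking loss* is a convex function $\phi:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and has $1$ as its smallest zero.

The main examples are $(1-v)^2$ and $\phi_q(v)=(1-v)_+^q$ with $q\ge1$. The case $q=1$ is the hinge loss. The risk of $f$ is $Q(f)=\mathbb E\,\phi(\operatorname{sign}(Y-Y')f(X,X'))$, with minimizer $f_\phi$ and minimum $Q^*$.

Given an independent sample $(X_i,Y_i)_{i\le n}$, we call the points $X_{ij}=(X_i,X_j)$, $i\ne j$, *sites*. Put $S_{ij}=\operatorname{sign}(Y_i-Y_j)$ and $w=1/(n(n-1))$. For a kernel $K$ on $\mathcal X^2$ and $\lambda>0$, the algorithm of [2] solves
$$\min_{\alpha_{ij}=-\alpha_{ji}}\ w\sum_{i\ne j}\phi\big(S_{ij}f(X_{ij})\big)+\lambda\|\alpha\|_1,\qquad f=\sum_{i\ne j}\alpha_{ij}K(X_{ij},\cdot).\tag{1}$$
A learning rate for (1) is proved in [2]. The penalty is motivated there by sparsity, which matters particularly in ranking because the expansion has quadratically many terms. However, the number $\|\alpha\|_0$ of nonzero coefficients is not estimated. We show that its order of growth depends on whether the loss has a corner at $1$.

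For the RKHS penalty the corresponding question is well understood. Steinwart [3, 4] proved that noisy labels produce linearly many support vectors. For Gaussian kernels their fraction tends to twice the Bayes risk under the hinge loss, and to one under the least square loss. In that setting the corner of the hinge loss helps sparsity. Under the ℓ¹-penalty we find the reverse.

Less is known for coefficient penalties. Error bounds are available for the linear programming SVM [5] and for the ranking Lasso [6]. Representer theorems bound the number of terms by the number of data constraints (see, e.g., [7]), which here has order $n^2$. Shi et al. [8] estimate the sparsity of kernel regression with nonconvex $\ell^q$-penalties, $q<1$. Support bounds for the Lasso usually rest on restricted eigenvalues [9] or on Stein's formula for Gaussian responses [10]. Neither is available for (1): neighbouring kernel translates are almost collinear, and the $S_{ij}$ are binary and dependent.

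Our upper bound is closest in method to work on Gaussian mixture likelihoods by Polyanskiy and Wu [11] and Han, Shen, and Wu [12]. They count the extrema of a dual function, with the help of small-ball estimates in [12]. Their counting uses analyticity, which Sobolev kernels lack. To our knowledge, the order of $\|\alpha\|_0$ was not known for (1) or for the linear programming SVM with these kernels.

Section 2 states the results, and Section 3 collects kernel estimates. Section 4 treats losses with a corner. Section 5 proves an anticoncentration estimate, which Section 6 applies to differentiable losses.

## 2. Assumptions and Main Results

Throughout, $\mathcal X=[0,1]^d$ and $N=2d$.

**Assumption 2.** For an even integer $s>N$, we have $K(t,t')=G(t-t')$, where $G$ has Fourier transform $(1+|\xi|^2)^{-s/2}$ on $\mathbb R^N$.

This is the Matérn kernel that reproduces the Sobolev space $H^{s/2}(\mathbb R^N)$. We write $\gamma=s-N$ and $\mathcal L=(1-\Delta)^{s/2}$, so that $\mathcal LG$ is the unit mass at the origin.

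**Assumption 3.** The input $X$ has a continuous positive density $\rho$ on $\mathcal X$. The function $F(y\mid x)=\mathbb P(Y\le y\mid X=x)$ is jointly continuous, and for some $c_0>0$,
$$\operatorname{Var}\big(F(Y\mid x')\mid X=x\big)\ge c_0\qquad(x,x'\in\mathcal X).\tag{2}$$

Condition (2) says that the label distributions overlap. It holds, for instance, if $Y$ is a continuous function of $X$ plus independent noise with an everywhere positive density. Under Assumption 3 there are almost surely no ties, and $F(y\mid x)$ is continuous in $x$ uniformly in $y$. Moreover, $\eta(x,x')=\mathbb E[F(Y\mid x')\mid X=x]$ is continuous, equals $1/2$ on the diagonal, and takes values in $[c_0,1-c_0]$.

Assumptions 2 and 3 are in force in the three theorems below. "With high probability" means with probability tending to one as $n\to\infty$. Constants may depend on $d$, $s$, the loss and the distribution, but not on $n$ or $\lambda$.

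**Theorem 4.** *Let $\phi$ be a Lipschitz ranking loss with $a:=-\phi'_-(1)>0$, and put $b=-\phi'_+(-1)$. Suppose that $\eta>b/(a+b)$ somewhere. There are $c,\lambda_0>0$ such that, with high probability, for all $\lambda\in[n^{-2},\lambda_0]$ every minimizer of (1) satisfies*
$$\|\alpha\|_0\ge c\,n^2.$$

For the hinge loss $a=b=1$, so the hypothesis is only that $\eta\not\equiv1/2$. For large $n$, the range of $\lambda$ contains the choice made in [2].

**Theorem 5.** *Let $\phi\ge0$ be convex with a Lipschitz derivative. Suppose that $\beta(v):=-\phi'(v)-\phi'(-v)$ has a positive lower bound, and let $\omega$ be its Lipschitz constant. For each $\varepsilon>0$, with high probability, for all $\lambda>0$ every minimizer of (1) satisfies*
$$\|\alpha\|_0\le n^{\varepsilon}\Big\{(nV^2)^{2d/(2s+d)}+(\omega V)^{2d}\Big\},\qquad V:=1+\|\alpha\|_1 .$$

This covers $\phi_2$. It also covers the least square and logistic losses, for which $\omega=0$. Since $V\le1+\phi(0)/\lambda$, a fixed $\lambda$ gives at most $n^{2d/(2s+d)+o(1)}$ terms, with no further smoothness condition on $\eta$. The exponent is less than $2/5$. The next theorem shows that it is exact, and that it is attained by a rule that learns quickly.

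**Theorem 6.** *Let $\phi$ be a ranking loss with $\phi'_-(1)=0$ and with a continuous positive second derivative on $(-1,1)$. Suppose that $f_\phi=G*\mu_0$ on $\mathcal X^2$, where $\mu_0\not\equiv0$ is continuous on $\mathcal X^2$ and zero elsewhere. Let*
$$\lambda=C_0\lambda_n,\qquad\lambda_n=(\log n/n)^{2s/(2s+d)},$$
*with $C_0$ a sufficiently large constant. For each $\varepsilon>0$, with high probability the minimizer of (1) is unique, $Q(f)-Q^*\le C\lambda_n$, and*
$$c\,(n/\log n)^{2d/(2s+d)}\le\|\alpha\|_0\le n^{2d/(2s+d)+\varepsilon}.$$

This covers the least square loss and all $\phi_q$ with $q>1$. The learning rate involves $d$ rather than $2d$, an effect known in dyadic regression [13].

For an example, give $Y$ the conditional density $(1+g_1(x)P_2(y)+g_2(x)P_3(y))/2$ on $[-1,1]$. Here $P_2,P_3$ are Legendre polynomials, and $g_1,g_2\in C_c^\infty((0,1)^d)$ are small and linearly independent. Then $2\eta-1$ is a nonzero multiple of $g_1(x)g_2(x')-g_2(x)g_1(x')$. For $q>1$ the target $f_{\phi_q}$ is therefore smooth and compactly supported, and we may take $\mu_0=\mathcal Lf_{\phi_q}$. For this single distribution, with $\lambda$ a large multiple of $\lambda_n$, we obtain in probability
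$$\frac{\log\|\alpha\|_0}{\log n}\longrightarrow\begin{cases}2,&q=1,\\[2pt] \dfrac{2d}{2s+d},&q>1.\end{cases}$$

The proof of Theorem 4 also applies to classification.

**Corollary 7.** *Let $(X,Y)$ take values in $\mathbb R^d\times\{\pm1\}$, and let $G$ be the kernel of Assumption 2 with $N=d$. Suppose that, on some cube, $X$ has a density bounded above and away from zero, and $\mathbb P(Y=1\mid X)$ stays in a compact subset of $(1/2,1)$. There are $c,\lambda_0>0$ such that, with high probability, for all $\lambda\in[n^{-1},\lambda_0]$ every minimizer of*
$$\frac1n\sum_i\Big(1-Y_i\sum_j\alpha_jG(X_i-X_j)\Big)_++\lambda\|\alpha\|_1$$
*has at least $cn$ nonzero coefficients.*

All proofs begin with the optimality conditions. For a minimizer of (1), they provide antisymmetric numbers $r_{ij}\in-S_{ij}\,\partial\phi(S_{ij}f(X_{ij}))$ with the following property. Let $P_n$, $\mu$ and $R$ be the measures with masses $w$, $\alpha_{ij}$ and $wr_{ij}$ at $X_{ij}$. Then $f=G*\mu$, and the antisymmetric *dual function* $u=G*R$ satisfies
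$$|u(X_{ij})|\le\lambda,\qquad u(X_{ij})=\lambda\operatorname{sign}\alpha_{ij}\quad\text{if }\alpha_{ij}\ne0.\tag{3}$$
With a corner, we show that $f$ is locally too close to $1$ to have a short expansion. Without one, we show that label noise makes $u$ too rough to reach $\lambda$ often.

## 3. Kernel Estimates

Cubes are axis-parallel. A cube $I$ has side $\ell(I)$, centre $t_I$ and volume $|I|$. Its concentric dilates are written $\Lambda I$, and $\|\cdot\|_I$ is the supremum norm on $I$. Almost surely the sites are distinct and avoid the boundaries of dyadic cubes. We always take $n$ large, and all $o(1)$ terms are uniform in $\lambda$ and in the minimizer. Fix a smooth radial function $\theta$ with $0\le\theta\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$.

The function $G$ is a multiple of $|z|^{\gamma/2}K_{\gamma/2}(|z|)$, where $K_{\gamma/2}$ is the modified Bessel function [14, Ch. 6]. Its derivatives decay exponentially, and the Bessel series gives
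$$G=G^{(1)}+G^{(2)}\Phi,\qquad\Phi(z)=|z|^\gamma\log|z|,$$
with $G^{(1)},G^{(2)}$ entire and $G^{(2)}(0)\ne0$. In particular $G$ is bounded and Lipschitz, and $|\partial^\nu G(z)|\le C_\nu|z|^{\gamma-|\nu|}$ for $|\nu|>\gamma$.

For $0<\ell\le1$, let $T_\ell$ be the Taylor polynomial of $G^{(1)}$ of degree $\gamma$, plus the polynomial $G^{(2)}(0)|z|^\gamma\log\ell$. Then
$$\ell^{-\gamma}(G-T_\ell)(\ell z)=G^{(2)}(\ell z)\Phi(z)+\text{an entire remainder}.\tag{4}$$
On compact sets, the remainder and each of its derivatives are bounded uniformly in $\ell$ and tend to zero with $\ell$.

For an integer $J\ge s$, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $J$ in $L^2(\theta(2t)\,dt)$. Let $\Pi_I$ be its transfer from $[-\frac12,\frac12]^N$ to $I$. Put
$$G_I(z,t)=\big[(\mathrm{Id}-\Pi_I)G(\cdot-z)\big](t),\qquad e(g;I)=\min_{\deg p\le s}\|g-p\|_I.$$

**Lemma 8.** *If $\ell=\ell(I)\le1$ and $t\in I$, then*
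$$|G_I(z,t)|\le C_J\,\ell^\gamma(1+|z-t_I|/\ell)^{\gamma-J-1}.\tag{5}$$
*If $\mu'$ is a measure of total variation $\|\mu'\|$ and $1\le\Lambda\le1/\ell$, then*
$$\sum_{I\text{ dyadic},\ \ell(I)=\ell}e(G*\mu';\Lambda I)\le C\Lambda^s\ell^\gamma\|\mu'\|.\tag{6}$$

*Proof.* If $|z-t_I|\le\sqrt N\ell$, subtract $T_\ell(\cdot-z)$ and use (4). Otherwise subtract the Taylor polynomial of degree $J$ at $t_I$. This proves (5), since $\Pi$ is bounded in the supremum norm. For (6), apply (5) to $\Lambda I$ with $J=s$, and use $\sum_I(1+|z-t_I|/(\Lambda\ell))^{-N-1}\le C\Lambda^N$. □

**Lemma 9.** *For $0<\sigma\le1$ there are continuous functions $\psi_\sigma,E_\sigma$, supported in the ball $B(0,\sigma)$, such that every distribution $v$ satisfies*
$$v=\psi_\sigma*v+E_\sigma*\mathcal Lv.$$
*They obey $|\partial^\nu\psi_\sigma|\le C_\nu\sigma^{-N-|\nu|}$ and $|E_\sigma|\le C\sigma^\gamma$. Moreover $|\partial^\nu E_\sigma(z)|\le C|z|^{1-N}$ for $|\nu|<s$.*

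*Proof.* Let $\theta_\sigma=\theta(\cdot/\sigma)$, and write $[\mathcal L,\chi]v=\mathcal L(\chi v)-\chi\mathcal Lv$. Take
$$E_\sigma=\theta_\sigma(G-T_\sigma),\qquad\psi_\sigma=\theta_\sigma\mathcal LT_\sigma-[\mathcal L,\theta_\sigma](G-T_\sigma).$$
Then $\psi_\sigma+\mathcal LE_\sigma$ is the unit mass at the origin. The commutator is supported where $\sigma/2\le|z|\le\sigma$, and the coefficients of $T_\sigma$ are $O(1+|\log\sigma|)$. The bounds therefore follow from (4). □

**Lemma 10.** *Let $f_0$ be continuous. Suppose that, on a cube $U$, $\mathcal Lf_0$ is a function of constant sign bounded away from zero. Then every linear combination $f$ of $k$ translates of $G$ satisfies*
$$\int_U|f-f_0|\ge c(k+1)^{-s/N}.$$

*Proof.* Divide $U$ into at least $2k$ equal cubes of side $\ell\asymp(k+1)^{-1/N}$. At least half of them have no centre of a translate in their interior. On such a cube $I$ we have $\mathcal L(f-f_0)=-\mathcal Lf_0$. Testing against $\theta(3(\cdot-t_I)/\ell)$ gives $c\ell^N\le C\ell^{-s}\int_I|f-f_0|$. Now sum over these cubes. □

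By the relative deviation inequality for VC classes [15, Sect. 5], with high probability all cubes $A\subset\mathcal X$ and all intervals $T\subset\mathbb R$ satisfy
$$\big|\#\{j:X_j\in A,\,Y_j\in T\}-n\,\mathbb P(X\in A,\,Y\in T)\big|\le C\big(\sqrt{n|A|\log n}+\log n\big).\tag{7}$$
Call this event $\mathcal E$, and fix a dyadic length $\delta\asymp(\log^2n/n)^{1/d}$. Note that $\delta^s=o(n^{-2})$.

On $\mathcal E$ we have $P_n(I)\asymp|I|$ for cubes $I\subset\mathcal X^2$ of side at least a fixed multiple of $\delta$. A polynomial $p$ of degree at most $s$ obeys Markov's inequality $\|\nabla p\|_I\le C\|p\|_I/\ell(I)$, so $|p|\ge\|p\|_I/2$ on a subcube of side $c\ell(I)$. Hence
$$|I|\,\|p\|_I^2\le C\int_Ip^2\,dP_n\qquad(I\subset\mathcal X^2,\ \ell(I)\ge\delta).\tag{8}$$

**Lemma 11.** *Suppose that $\phi'$ is Lipschitz and that $\mathcal E$ holds. For each cube $I\subset\mathcal X^2$ of side $\sigma\ge\delta$, there is a polynomial $q$ of degree at most $s$ with*
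$$\|u-q\|_I\le C\sigma^sV,\qquad\|q\|_I\le C(\lambda+\sigma^sV).$$

*Proof.* We have $|r_{ij}|\le CV$. Take $q=\Pi_Iu$ with $J=s$. Summing (5) over the sites gives the first bound. The second then follows from (3) and (8). □

## 4. Losses with a Corner

Assume the hypotheses of Theorem 4. Choose a closed dyadic cube $U\subset\mathcal X^2$ on which $a\eta-b(1-\eta)>0$. Since $a\le b$, it misses the diagonal, so its two factors are disjoint.

**Proposition 12.** *There is $\lambda_0>0$ such that, with high probability, for all $\lambda\in[n^{-2},\lambda_0]$ every minimizer satisfies*
$$\int_{\frac14U}|f-1|\le Cn^{-s/d}.$$

The iteration in the proof is modelled on energy methods for free boundaries [16]. The Lipschitz random length is borrowed from stochastic homogenization [17].

*Proof.* **Step 1: a partition into good cubes.** Let $P_\pm$ be the parts of $P_n$ carried by the sites with $S_{ij}=\pm1$. For a small constant $c_1>0$, call a dyadic cube $I\subset U$ *good* if
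$$P_-(I)\ge c_1|I|,\qquad aP_+(I)-bP_-(I)\ge c_1|I|,\qquad P_n(I)\le|I|/c_1,\tag{9}$$
and *bad* otherwise.

A cube $I=A\times A'$ of side $\ell$ is bad with probability at most $Ce^{-cn\ell^d}$. To see this, apply Chernoff's bound to the numbers of inputs in $A$ and $A'$, and condition on which indices they have. The fraction of positive comparisons then has as its mean a weighted average of $\eta$ over $I$, and the bounded differences inequality applies to it. In particular, with high probability no cube of side at least $\delta$ is bad.

Fix a dyadic length $\delta_0\asymp n^{-1/d}$. Let $\mathcal B$ consist of the bad cubes with $\delta_0\le\ell(I)<\delta$, and put
$$Z=\sum_{I\in\mathcal B}(\ell(I)/\delta_0)^s|I|.$$
Then $\mathbb EZ\le C\sum_k2^{ks}e^{-c2^{kd}}\le C$. Changing one observation affects at most $2\ell^{-d}$ cubes of side $\ell$, so it changes $Z$ by at most $(\log n)^C/n$. By bounded differences, $Z\le C$ with high probability. We work on these two events, and the rest of the proof is deterministic.

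Let $L$ be a large constant and $\epsilon=L^{-2}$. Until $L$ is fixed, constants depending on it are written $C_L$. Define
$$\zeta(t)=\max\Big\{\delta_0,\ \max_{I\in\mathcal B}\big(3\ell(I)-\epsilon\operatorname{dist}(t,I)\big)\Big\}.$$
This function is $\epsilon$-Lipschitz and at most $3\delta$, and
$$\int_U\zeta^s\le\delta_0^s(1+C_LZ)\le C_L\delta_0^s.\tag{10}$$

Let $\mathcal I$ be the partition of $U$ into the maximal dyadic cubes with $\ell(I)\le\min_I\zeta$. By maximality, $\ell(I)\le\zeta<3\ell(I)$ on each $I\in\mathcal I$. Hence every $I\in\mathcal I$ is good. On the ball $B_I=B(t_I,2L\ell(I))$ we have $\ell(I)/2\le\zeta\le4\ell(I)$, so each point lies in at most $CL^N$ of these balls.

If $v$ is continuous and $\mathcal Lv$ is a measure, Lemma 9 with $\sigma=L\ell(I)$ gives
$$|I|\operatorname{osc}_Iv\le CL^{-N-1}\int_{B_I}|v|+CL^\gamma\ell(I)^s\,|\mathcal Lv|(B_I).\tag{11}$$

**Step 2: the dual function is small.** Since $\phi$ is Lipschitz, $|R|\le CP_n$ and $|u|\le C$. Every good cube contains a site. If $B_I\subset U$, then $B_I$ is covered by good cubes of side comparable to $\ell(I)$. For large $L$, (3) and (11) therefore give
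$$\|u\|_I\le\lambda+\tfrac12\sup_{B_I}|u|+C_L\delta^s.$$
Starting in $U_0:=\frac12U$, this can be iterated $c/(L\delta)$ times. As $\delta^s=o(\lambda)$, we get $|u|\le3\lambda$ on $U_0$.

**Step 3: an energy identity.** Put $g=f-1$ and $h=\lambda-u$, so that $\mathcal Lg=\mu-1$ and $\mathcal Lh=\lambda-R$. Choose concentric cubes $U_0\supset U_1\supset\cdots\supset\frac14U$ with $\operatorname{dist}(U_{j+1},\partial U_j)=\kappa_j:=c(j+1)^{-2}$. With $\mu_-$ the negative part of $\mu$, set
$$\mathcal J_j=\int_{U_j}(|g|+|h|)+\lambda\mu_-(U_j).$$

Let $j\le\log^2n$. Choose $\chi,\tilde\chi\in C_c^\infty(U_j)$ with values in $[0,1]$ and with derivatives of order $k$ bounded by $C_k\kappa_j^{-k}$. We require $\chi=1$ on $U_{j+1}$, and $\tilde\chi=1$ within distance $\kappa_j/4$ of $\operatorname{supp}\chi$.

By (3), $h\ge0$ at the sites. Moreover $h=0$ at positive atoms of $\mu$, and $h=2\lambda$ at negative atoms. The identity $\int\chi h\,d(\mathcal Lg)=\int g\,d(\mathcal L(\chi h))$, which follows by mollification, thus becomes
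$$\int\chi h+2\lambda\int\chi\,d\mu_-+\lambda\int\chi g-\int\chi g\,dR=-\int g\,[\mathcal L,\chi]h.\tag{12}$$

By convexity, $-r_{ij}g\ge ag_-$ at sites with $S_{ij}=1$, and $-r_{ij}g\ge bg_+-bg_-$ at the other sites. Therefore
$$-\int\chi g\,dR\ge b\int\chi g_+\,dP_-+\int\chi g_-\,d(aP_+-bP_-).\tag{13}$$
Let
$$\mathcal O=\sum|I|(\operatorname{osc}_Ig+\operatorname{osc}_Ih),$$
where the sum runs over the cubes of $\mathcal I$ that meet $\operatorname{supp}\chi$. Over the same cubes, $\sum|I|\,\|g\|_I\le\mathcal J_j+\mathcal O$. Hence $\sum|I|\operatorname{osc}_I(\chi g)\le2\mathcal O+o(1)\mathcal J_j$.

By (9), the right side of (13) is then at least $c\int\chi|g|-C\mathcal O-o(1)\mathcal J_j$. Also $h_-\le\operatorname{osc}_Ih$ on each $I$, because $I$ contains a site. For small $\lambda_0$, it follows that the left side of (12) is at least
$$c\,\mathcal J_{j+1}-C\mathcal O-o(1)\mathcal J_j.\tag{14}$$

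**Step 4: the oscillation.** Sum (11) for $v=g$ and $v=h$, and use (9) and (10). This gives
$$\mathcal O\le\frac CL\mathcal J_j+CL^s\int\tilde\chi\,\zeta^s\,d|\mu|+C_L\delta_0^s.$$
To estimate the integral, smooth the weight by setting
$$\Theta(t)=\epsilon^N\int\zeta(z)^{s-N}\,\theta\big(4\epsilon(t-z)/\zeta(z)\big)\,dz.$$
On the support of the integrand, $|\zeta(t)-\zeta(z)|\le\zeta(z)/4$. Thus $\Theta\asymp\zeta^s$ and $|\partial^\nu\Theta|\le C_\nu\epsilon^{|\nu|}\zeta^{s-|\nu|}$, with constants independent of $L$. In particular $|\mathcal L(\tilde\chi\Theta)|\le C\epsilon^s+o(1)$.

Since $|\mu|=1+\mathcal Lg+2\mu_-$ and $\Theta=o(\lambda)$,
$$\int\tilde\chi\Theta\,d|\mu|=\int\tilde\chi\Theta+\int g\,\mathcal L(\tilde\chi\Theta)+2\int\tilde\chi\Theta\,d\mu_-\le C_L\delta_0^s+(C\epsilon^s+o(1))\mathcal J_j.$$
As $L^s\epsilon^s\le1/L$, we conclude that
$$\mathcal O\le\frac CL\mathcal J_j+C_L\delta_0^s.\tag{15}$$

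**Step 5: the commutator.** Put $\sigma=\kappa_j^s/L$, so that $\sigma/\delta\to\infty$. If $I\in\mathcal I$ meets $\operatorname{supp}\chi$ and $|\nu|<s$, Lemma 9 gives
$$\frac1{|I|}\int_I|\partial^\nu h|\le C\sigma^{1-N-s}\int_{U_j}|h|+C\sigma.\tag{16}$$
Only the contribution of $R$ needs explanation. If $z,z'\in I'\in\mathcal I$, then $\ell(I')\le\zeta(z)\le3\ell(I)+|z-t_I|$, and so
$$\frac1{|I|}\int_I|t-z|^{1-N}dt\le C\big(\ell(I)+|z-t_I|\big)^{1-N}\le C|z'-t_I|^{1-N}.$$
Since $|R|(I')\le C|I'|$, this contribution is at most $C\int_{B(0,C\sigma)}|z'|^{1-N}dz'\le C\sigma$.

We have $|[\mathcal L,\chi]h|\le C\kappa_j^{-s}\sum_{|\nu|<s}|\partial^\nu h|$. By Step 2, $\int_{U_j}|h|\le C\min(\lambda,\mathcal J_j)$. Hence (16) bounds the right side of (12) by
$$\Big(\frac CL+C_L\kappa_j^{-s(N+s)}\min(\lambda,\mathcal J_j)\Big)(\mathcal J_j+\mathcal O).\tag{17}$$

**Step 6: iteration.** Fix $L$ large. From (14), (15) and (17),
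$$\mathcal J_{j+1}\le\Big(\tfrac14+C(j+1)^{2s(N+s)}\min(\lambda,\mathcal J_j)\Big)\big(\mathcal J_j+C'\delta_0^s\big).$$
Since $\lambda\|\alpha\|_1\le\phi(0)$, we have $\mathcal J_0\le C/\lambda$. If $\mathcal J_j\le2^{-j}\mathcal J_0$, then
$$\min(\lambda,\mathcal J_j)\le(\lambda^3\mathcal J_j)^{1/4}\le C\lambda^{1/2}2^{-j/4}.$$
For small $\lambda_0$, the first bracket in the recursion is then at most $1/3$, whatever the value of $j$.

By induction, $\mathcal J_{j+1}\le\mathcal J_j/2$ until $\mathcal J_j\le2C'\delta_0^s$. This takes $O(\log n)$ steps, and the proposition follows. □

*Proof of Theorem 4.* Since $\mathcal L1=1$, Lemma 10 and Proposition 12 give $(\|\alpha\|_0+1)^{-s/N}\le Cn^{-s/d}$. Thus $\|\alpha\|_0\ge cn^{N/d}=cn^2$. □

*Proof of Corollary 7.* Take $N=d$, sites $X_i$, signs $Y_i$ and $w=1/n$. Conditions (3) hold for this problem as well. For odd $d$, take $\Phi(z)=|z|^\gamma$ and omit the logarithmic term of $T_\ell$. Then (4) and Lemmas 9 and 10 remain valid.

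In Step 1, Chernoff's bound gives the same probability of being bad, and changing one observation affects at most two cubes of each side. Finally, $\delta^s=o(\lambda)$ for $\lambda\ge1/n$. The rest is unchanged and yields $\|\alpha\|_0\ge cn^{N/d}=cn$. □

## 5. Anticoncentration of the Dual Function

The first lemma is a product form of Erdős's argument for the Littlewood–Offord problem [18].

**Lemma 13.** *Let $\xi=(\xi_1,\dots,\xi_M)$ be uniform on $(\{0,1\}^m)^M$, and let $T$ map this set to $\mathbb R^M$. Suppose that*
$$\|T(\xi)-T(\xi')\|_\infty\ge\kappa\max_l\|\xi_l-\xi_l'\|_1$$
*whenever each $\xi_l$ is comparable with $\xi'_l$ in the coordinatewise order. Then*
$$\mathbb P(\|T(\xi)\|_\infty\le y)\le\big((2y/\kappa+1)/\sqrt m\big)^M.$$

*Proof.* By the theorems of Sperner and Dilworth, $\{0,1\}^m$ is a union of $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt m$ chains. In a product of $M$ chains, two points with $\|T\|_\infty\le y$ differ in at most $2y/\kappa$ positions of each block. The product therefore contains at most $(2y/\kappa+1)^M$ such points. □

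Changing one label changes a whole row of comparisons. The next lemma shows that rows can nevertheless move the dual function at several places independently. Let $A_0=[-\frac12,\frac12]^d$. Let $B\supset A_0$ be a product of $d$ closed intervals, possibly unbounded. Define
$$\tilde\Phi(z,t)=\big[(\mathrm{Id}-\Pi)\Phi(\cdot-z)\big](t),\qquad H_B(x,t)=\int_B\tilde\Phi\big((x,x'),t\big)\,dx'.$$
Call points $t_k=(x_k,x_k')\in A_0^2$ *$L$-separated* if $|x_k-x_l|\ge1/L$ for $k\ne l$. When $d=1$, we also require $|x_k|\le\frac12-\frac1L$.

**Lemma 14.** *The functions $H_B$ are uniformly equicontinuous on $A_0\times A_0^2$. Given $M$ and $L$, there is $c_2>0$ with the following property. For every $B$ and all $L$-separated $t_1,\dots,t_M$, there are $y_1,\dots,y_M\in A_0$ such that*
$$\max_k\Big|\sum_lv_lH_B(y_l,t_k)\Big|\ge c_2\|v\|_\infty\qquad(v\in\mathbb R^M).$$

*Proof.* As in Lemma 8, $|\tilde\Phi(z,t)|\le C(1+|z|)^{-N-1}$. For large $z$, its $z$-derivatives obey bounds of the same form. By dominated convergence, $H_B(x,t)$ is jointly continuous in $x$, $t$ and the extended real endpoints of $B$. These parameters range over a compact set, which gives equicontinuity.

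By the same compactness, it suffices to show for each configuration that the functions $H_B(\cdot,t_k)$ are linearly independent on $A_0$. Indeed, some evaluation matrix is then invertible, and its inverse stays bounded near that configuration.

Fix $k$. Let $\theta_0$ be a radial cutoff on $\mathbb R^d$, equal to one near $0$. Take its support so small that $B-x_k'$ agrees there with a product of lines and $j$ half-lines ending at $0$. Put $\Psi(x)=\int\Phi(x,x')\theta_0(x')\,dx'$. The function $\Phi$ is even in each coordinate, and $\Pi\Phi(\cdot-z)$ depends smoothly on $z$. Hence
$$H_B(x,t_k)-2^{-j}\Psi(x-x_k)\in C^\infty(\mathbb R^d).$$

Now $\Phi$ is a nonzero multiple of a fundamental solution of $(\Delta_x+\Delta_{x'})^{s/2}$. Integrate that equation against $\theta_0(x')$. Since $\Delta\theta_0$ vanishes near $0$, we find that $\Delta^{s/2}\Psi$ is a nonzero point mass plus a smooth function. By elliptic regularity, $\Psi$ differs by a smooth function from a nonzero multiple of $|x|^{s-d}\log|x|$ for even $d$, and of $|x|^{s-d}$ for odd $d$.

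The functions $H_B(\cdot,t_l)$ with $l\ne k$ are smooth near $x_k$. A linear relation involving $H_B(\cdot,t_k)$ would therefore make the singular function agree with a smooth one on $A_0-x_k$ near $0$. For even $d$, this fails along a ray. For odd $d$, homogeneity would make $|x|^{s-d}$ a polynomial on the tangent cone of $A_0$ at $x_k$. Since $s-d$ is odd, this is impossible on any open set when $d\ge3$. When $d=1$, the cone is the whole line, and it is again impossible. □

Assume now the hypotheses of Theorem 5. Fix $\varepsilon\in(0,1/2)$ and put $\Lambda=n^\varepsilon$. For a dyadic cube $I=A\times A'\subset\mathcal X^2$ of side $\ell$, write
$$m=n\ell^d,\qquad\vartheta=\Lambda^{-1}m^{-1/2}.$$
We use the following terms.

- $I$ is *admissible* if $\ell\le\Lambda^{-2}$, $m\ge\Lambda^2$ and $\Lambda A\cap\Lambda A'=\emptyset$.
- Given a minimizer, an admissible $I$ is *regular* if $\omega V\ell\le\Lambda^{-2}$ and $e(f;\Lambda I)\le\vartheta$.
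- A site in $I$ is *marked* if $u\ge\lambda-\ell^s\vartheta$ there.
- For a power of two $L$, the *children* of $I$ are its $L^N$ dyadic subcubes of side $\ell/L$.

**Proposition 15.** *There is $M_0=M_0(\varepsilon,s,d)$ such that, for each fixed $L$, the following holds with high probability. For all $\lambda>0$ and all minimizers with $V\le n^{s/d}$, at most $M_0$ children of any regular cube contain a marked site.*

The point is that $M_0$ does not depend on $L$.

*Proof.* **Step 1: removing the dependence on the minimizer.** Choose $J\ge s$ with $\varepsilon(J+1-s)\ge1+s/d$. For a polynomial $p$, put
$$W_p(t)=-w\sum_{X_{ij}\in\Lambda I}S_{ij}\,\phi'\big(S_{ij}p(X_{ij})\big)\,G_I(X_{ij},t).$$
On $\mathcal E$, (5) gives $w\sum|G_I(X_{ij},t)|\le C\ell^s$. The sites outside $\Lambda I$ contribute at most $C\ell^s\Lambda^{s-J-1}$ to this sum. If $\|f-p\|_{\Lambda I}\le2\vartheta$, it follows that
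$$\|u-\Pi_Iu-W_p\|_I\le C\ell^s\big(\vartheta+V\Lambda^{s-J-1}\big)\le C\ell^s\vartheta.\tag{18}$$

Let $I$ be regular and contain a marked site. Then $|f|$, $|u|$ and $\lambda$ are at most $Cn^{s/d}$. We can therefore choose polynomials $p$ and $q$, of degrees at most $s$ and $J$, from deterministic nets so that
$$\|f-p\|_{\Lambda I}\le2\vartheta,\qquad\|\Pi_Iu-\lambda-q\|_I\le\ell^s\vartheta.$$
Since $\ell^s\vartheta\ge n^{-1-s/d}$, the nets need contain at most $n^{C_*}$ pairs, where $C_*=C_*(\varepsilon,s,d)$. As $f$ is $CV$-Lipschitz, we need only retain those $p$ with
$$\omega\operatorname{osc}_{\Lambda I}p\le C/\Lambda.\tag{19}$$
By (3) and (18), every subcube $D\subset I$ that contains a marked site satisfies
$$\Big|\max_{X_{ij}\in D}(W_p+q)(X_{ij})\Big|\le C\ell^s\vartheta.\tag{20}$$

Take an integer $M>(C_*+3)/\varepsilon$, and put $M_0=(3^dM+2)^2$. Suppose that more than $M_0$ children contain marked sites. Then they project onto more than $3^dM+2$ subcubes of $A$ or of $A'$. The two cases are symmetric, so consider $A$. Discarding the two end intervals when $d=1$, we can select $M$ of these projections that do not touch one another.

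From now on, identify $I$ with $A_0^2$ by translation and scaling. Let $B$ correspond to $\mathcal X\cap\Lambda A'$. By Lemma 14, choose a dyadic $\tau\le1/L$, independent of $B$, such that $H_B(x,t)$ varies by at most $c_2/(4M)$ when $x$ and $t$ move in cubes of side $\tau$.

We have found dyadic cubes $D_1,\dots,D_M$ of side $\tau$ that satisfy (20) and have $L$-separated centres $t_k$. There are $O(1)$ possible choices of these cubes, and $O(n^2)$ admissible $I$. We shall construct events $\mathcal E_I$ that hold simultaneously with high probability, and such that for fixed $I,p,q,D_1,\dots,D_M$,
$$\mathbb P\big(\mathcal E_I\text{ holds, and (20) holds for }D_1,\dots,D_M\big)\le C\Lambda^{-M}.\tag{21}$$
A union bound then finishes the proof.

**Step 2: the effect of one label.** Given $X_i$, draw two independent labels and order them as $Y_i^0<Y_i^1$. Put $Y_i=Y_i^{\xi_i}$, where $\xi_i$ is an independent fair coin. This leaves the law of the sample unchanged.

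Let $x'_I$ be the centre of $A'$ in the original coordinates, and put
$$v_i=F(Y_i^1\mid x_I')-F(Y_i^0\mid x_I')\in[0,1].$$
By (2), $\mathbb E[v_i^2\mid X_i]\ge2c_0$. Hence $\mathbb P(v_i\ge c_0\mid X_i)\ge c_0$.

Let $\mathcal E_I$ be the event that both of the following hold:

- inequality (7) is valid for all cubes disjoint from $A$;
- each dyadic subcube of $A$ of relative side $\tau$ contains at least $c_3m$ inputs with $v_i\ge c_0$.

For small $c_3$, Chernoff's bound and $m\ge\Lambda^2$ show that all the $\mathcal E_I$ hold with high probability. The event $\mathcal E_I$ does not involve the coins of the inputs in $A$.

For $X_i\in A$, switching $\xi_i$ from $0$ to $1$ changes $W_p(t)$ by
$$\Delta_i(t)=w\sum_{j:\ X_j\in\Lambda A',\ Y_i^0<Y_j<Y_i^1}\beta\big(p(X_{ij})\big)\,G_I(X_{ij},t).$$
These changes add exactly when several such coins are switched, because $A\cap\Lambda A'=\emptyset$. We claim that on $\mathcal E_I$, uniformly in $I,p,i$ and $t$,
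$$\Delta_i(t)=\Gamma\big(v_iH_B(X_i,t)+o(1)\big),\qquad\Gamma=wm\ell^\gamma\rho(x_I')\,\beta(p(t_I))\,G^{(2)}(0).\tag{22}$$

Indeed, (19) gives $\beta(p(X_{ij}))=(1+o(1))\beta(p(t_I))$. By (5) and (7), inputs $X_j$ at rescaled distance more than $T$ from the origin contribute $O(|\Gamma|/T)$. The corresponding tail of $H_B$ is $O(1/T)$.

Within distance $T$, (4) shows that $\ell^{-\gamma}G_I\to G^{(2)}(0)\tilde\Phi$ uniformly. Consider a dyadic cube of fixed rescaled volume $\upsilon$ in this part of $B$. By (7) and Assumption 3, it contains $m\upsilon(\rho(x_I')v_i+o(1))$ inputs with $Y_i^0<Y_j<Y_i^1$. Approximating by Riemann sums and then letting $T\to\infty$ proves (22). Note that $|\Gamma|\ge c\ell^s/m$.

**Step 3: the small-ball estimate.** Take $y_1,\dots,y_M$ from Lemma 14. On $\mathcal E_I$, choose $M$ disjoint blocks of $m'=\lfloor c_3m/M\rfloor$ indices, without looking at their coins. For $i$ in block $l$, we require that $v_i\ge c_0$ and that $X_i$ lie in a dyadic $\tau$-cube of $A_0$ containing $y_l$. Condition on everything except the coins of these blocks.

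For $i$ in block $l$ and $t\in D_k$, (22) gives
$$\Big|\frac{\Delta_i(t)}{\Gamma v_i}-H_B(y_l,t_k)\Big|\le\frac{c_2}{2M}.$$
Consider two coin configurations that are comparable in every block. Let $\bar v_l$ be the signed sum of the $v_i$ over the switched coins of block $l$. All switches in a block have the same direction, so $|\bar v_l|$ is at least $c_0$ times their number.

Throughout $D_k$, the change in $W_p/\Gamma$ is within $\frac12c_2\|\bar v\|_\infty$ of $\sum_l\bar v_lH_B(y_l,t_k)$. By Lemma 14, for some $k$ this change has constant sign on $D_k$ and magnitude at least $\frac12c_2\|\bar v\|_\infty$. The maximum of $W_p+q$ over the sites in $D_k$ then changes by at least $\frac12c_2|\Gamma|\,\|\bar v\|_\infty$.

Lemma 13 therefore applies to the vector of the $M$ maxima, with $\kappa=c\ell^s/m$. Since $m\vartheta=\sqrt m/\Lambda\ge1$, the conditional probability of (20) for all $k$ is at most
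$$\big((Cm\vartheta+1)/\sqrt{m'}\big)^M\le C\Lambda^{-M}.$$
This proves (21). □

## 6. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Fix $L$ so large that $M_0<L^{d\varepsilon}$. Work on $\mathcal E$ and on the event of Proposition 15. Given a minimizer, put $\ell_0=(nV^2)^{-1/(2s+d)}$. Let $\ell_1$ be the largest number of the form $L^{-j}$ with
$$\ell_1\le\Lambda^{-2}\min\{\ell_0,1/(\omega V)\}.$$
Since $\varepsilon$ is arbitrary, it suffices to prove
$$\|\alpha\|_0\le C\Lambda^{2d+5}\ell_1^{-2d}.\tag{23}$$
This is trivial if $n\ell_1^d<\Lambda^2$, so assume the contrary. Then $\ell_0\ge n^{-1/d}$, which gives $V\le n^{s/d}$.

By (6), the number of dyadic cubes of side $\ell\le\ell_1$ with $e(f;\Lambda I)>\vartheta$ is at most
$$C\Lambda^s\ell^\gamma V/\vartheta=C\Lambda^{s+1}(\ell/\ell_0)^{s+d/2}\ell^{-2d}.\tag{24}$$
Call a cube *diagonal* if $\Lambda A\cap\Lambda A'\ne\emptyset$. There are at most $C\Lambda^d\ell^{-d}$ diagonal cubes of side $\ell$.

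We first show that very small diagonal cubes contain no atoms. At $\ell=\ell_1$ both counts above are $o(\ell_1^{-2d})$, so there is a regular cube of side $\ell_1$. All of its $L^N>M_0$ children contain sites, so some site is unmarked. Since $u\ge-\lambda$ there,
$$2\lambda\ge\ell_1^s\Lambda^{-1}(n\ell_1^d)^{-1/2}\ge\Lambda^{-1}\ell_1^s\ell_0^sV\ge\Lambda\ell_1^{2s}V.\tag{25}$$

Put $\sigma=\ell_1^2$, and suppose first that $\sigma\ge\delta$. Let $(x,x')$ be an atom of $\mu$ with $|x-x'|\le\sigma$. Some cube of side $\sigma$ in $\mathcal X^2$ contains both $(x,x')$ and $(x,x)$. As $u(x,x)=0$, Lemma 11, (25) and Markov's inequality give
$$\lambda=|u(x,x')-u(x,x)|\le o(\lambda)+C\lambda|x-x'|/\sigma.$$
Thus every atom has $|x-x'|\ge c\sigma$. Consequently, a diagonal cube of side $\ell\ge\delta$ that contains an atom satisfies
$$\Lambda\ell\ge c\ell_1^2.\tag{26}$$
If $\sigma<\delta$, then (26) holds trivially.

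Now form the tree of dyadic cubes of sides $1,L^{-1},L^{-2},\dots$ that contain a positive atom of $\mu$. Stop at the first level with $n\ell^d<\Lambda^2$. The height is at most $1+\log n/(d\log L)$. An internal node that is not regular is of one of three kinds.

- It has side greater than $\ell_1$. There are at most $C\ell_1^{-2d}$ such nodes.
- It has side at most $\ell_1$ and $e(f;\Lambda I)>\vartheta$. Since $s+d/2>2d$, the bounds (24) sum to at most $C\ell_1^{-2d}$.
- It is diagonal. By (26), there are at most $C\Lambda^{2d}\ell_1^{-2d}$ such nodes.

Positive atoms are marked, so a regular node has at most $M_0$ children in the tree. Assign each leaf to its nearest nonregular ancestor, which exists because the root is not regular. Each ancestor receives at most
$$L^NM_0^{1+\log n/(d\log L)}\le C\Lambda$$
leaves. By (7), each leaf contains at most $C\Lambda^4$ sites. By antisymmetry, exactly half of the atoms are positive. This proves (23). □

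*Proof of Theorem 6.* **Step 1: modifying the loss.** Since $c_0\le\eta\le1-c_0$ and $\phi'_-(1)=0$, there is $b_0<1$ with $\sup|f_\phi|<b_0$, and
$$\eta\,\phi'(f_\phi)=(1-\eta)\,\phi'(-f_\phi).\tag{27}$$
Outside $[-b_0,b_0]$, replace $\phi$ by its $C^1$ continuation with second derivative one. Add a constant to keep it nonnegative.

The new loss is strongly convex and has a Lipschitz derivative. Its function $\beta$ is positive, and is constant for $|v|\ge b_0$. Theorem 5 therefore applies to it. The minimizer is unique because $G$ is strictly positive definite. We use this loss until Step 4.

Put $g=G*(\mu-\mu_0)$, which equals $f-f_\phi$ on $\mathcal X^2$. For each dyadic $I$, let $p_I$ be a polynomial attaining $e(g;I)$. By (6),
$$\sum_{\ell(I)=\ell}e(g;I)\le C\ell^\gamma V.\tag{28}$$
Apply (8) to $p_I$ on the cubes of side $\delta$. With $\|\cdot\|_2$ the norm of $L^2(\mathcal X^2)$, this gives
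$$\|g\|_2^2\le C\int g^2\,dP_n+C\delta^{N+2\gamma}V^2\le C\int g^2\,dP_n+\lambda_nV.\tag{29}$$
The last inequality uses $V\le C/\lambda\le Cn$ and $\delta^{N+2\gamma}=o(n^{-2})$.

**Step 2: the noise.** Let $R^0$ be defined like $R$, with $f_\phi$ in place of $f$. By (27), its masses have mean zero given the inputs. On a cube of side $\ell\ge\delta$, they involve $O(n\ell^d)$ labels, each of which affects $O(n\ell^d)$ sites. These counts hold with high probability by (7) with $T=\mathbb R$, a condition on the inputs alone.

Apply the bounded differences inequality, conditionally on the inputs, to a polynomial basis on each cube. With high probability,
$$\Big|\int_Ip\,dR^0\Big|\le C|I|\,\|p\|_I\Big(\frac{\log n}{n\ell^d}\Big)^{1/2}\tag{30}$$
for all dyadic $I$ of side $\ell\ge\delta$ and all $p$ of degree at most $s$.

Choose a dyadic $\ell_*\asymp(\log n/n)^{1/(2s+d)}$. At $\ell=\ell_*$, both $\ell^s$ and the square root in (30) have order $\sqrt{\lambda_n}$. Telescope $g$ through the polynomials $p_I$, from side $\ell_*$ down to side $\delta$. By (28) and (30), the contributions to $|\int g\,dR^0|$ are at most:

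- $C\sqrt{\lambda_n}\,(\|g\|_2+\ell_*^sV)$ from the first level;
- $C\ell^sV(\log n/(n\ell^d))^{1/2}$ from the level of side $\ell<\ell_*$;
- $C\delta^sV$ from the remainder.

Summing the geometric series gives
$$\Big|\int g\,dR^0\Big|\le C\big(\sqrt{\lambda_n}\,\|g\|_2+\lambda_nV\big).\tag{31}$$

**Step 3: error and norm.** By (3) and strong convexity,
$$\int g\,dR=\lambda\|\alpha\|_1-\int u\mu_0,\qquad\int g\,d(R^0-R)\ge c\int g^2\,dP_n.$$
Lemma 11 gives $|u|\le C(\lambda+\delta^sV)$ on $\mathcal X^2$. Together with (29) and (31), these yield
$$c\|g\|_2^2+\lambda\|\alpha\|_1\le C\big(\lambda+\lambda_nV+\sqrt{\lambda_n}\,\|g\|_2\big),$$
with constants independent of $C_0\ge1$. For large $C_0$, we conclude that $V\le C$ and $\|g\|_2^2\le C\lambda$.

**Step 4: conclusion.** The function $g$ now has a bounded Lipschitz constant, so $\|g\|_{\mathcal X^2}=o(1)$. Hence $|f|<b_0$ on $\mathcal X^2$, and near $\alpha$ the original and modified objectives differ by a constant. Thus $\alpha$ is a strict local minimizer of the original convex problem, and so it is the unique minimizer.

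By (27) and Taylor's formula, $Q(f)-Q^*\le C\|g\|_2^2\le C\lambda_n$. Theorem 5 with $V\le C$ gives the upper bound on $\|\alpha\|_0$.

Finally, $\mathcal L(G*\mu_0)=\mu_0$ has constant sign and is bounded away from zero on some cube. By Lemma 10,
$$c\,(\|\alpha\|_0+1)^{-s/(2d)}\le\|g\|_2\le C\sqrt{\lambda_n},$$
which gives the lower bound. □

The last argument applies to any combination of translates of $G$. Thus, up to a factor $n^\varepsilon$, no expansion with comparable $L^2$ error is shorter than the one found by (1), even if its centres and coefficients are chosen with knowledge of $f_\phi$.

## References

[1] S. Clémençon, G. Lugosi, and N. Vayatis, "Ranking and empirical minimization of U-statistics," *The Annals of Statistics*, vol. 36, pp. 844–874, 2008.

[2] H. Chen and J. Wu, "Regularized ranking with convex losses and ℓ¹-penalty," *Abstract and Applied Analysis*, vol. 2013, Article ID 927827, 2013.

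[3] I. Steinwart, "Sparseness of support vector machines," *Journal of Machine Learning Research*, vol. 4, pp. 1071–1105, 2003.

[4] I. Steinwart, "Sparseness of support vector machines—some asymptotically sharp bounds," *Advances in Neural Information Processing Systems*, vol. 16, 2003.

[5] Q. Wu and D.-X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, pp. 1160–1187, 2005.

[6] W. Rejchel, "Oracle inequalities for ranking and U-processes with Lasso penalty," arXiv:1512.05698.

[7] R. Wang, Y. Xu, and M. Yan, "Sparse representer theorems for learning in reproducing kernel Banach spaces," arXiv:2305.12584.

[8] L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens, "Sparse kernel regression with coefficient-based $\ell_q$-regularization," *Journal of Machine Learning Research*, vol. 20, 2019.

[9] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *The Annals of Statistics*, vol. 37, pp. 1705–1732, 2009.

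[10] H. Zou, T. Hastie, and R. Tibshirani, "On the 'degrees of freedom' of the lasso," *The Annals of Statistics*, vol. 35, pp. 2173–2192, 2007.

[11] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," preprint, 2020.

[12] Y. Han, Y. Shen, and Y. Wu, "Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions," arXiv:2610.40566.

[13] B. S. Graham, F. Niu, and J. L. Powell, "Minimax risk and uniform convergence rates for nonparametric dyadic regression," arXiv:2012.08444.

[14] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[15] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.

[16] S. N. Antontsev, J. I. Díaz, and S. Shmarev, *Energy Methods for Free Boundary Problems*, Birkhäuser, 2002.

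[17] A. Gloria, S. Neukamm, and F. Otto, "A regularity theory for random elliptic operators," *Milan Journal of Mathematics*, vol. 88, pp. 99–170, 2020.

[18] P. Erdős, "On a lemma of Littlewood and Offord," *Bulletin of the American Mathematical Society*, vol. 51, pp. 898–902, 1945.
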